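# DeepIV Regularizes Itself: Which Solution It Selects, and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

We study DeepIV, the two-stage estimator for nonparametric instrumental variable (IV) regression, when the solution need not be unique and no penalty is added. Li et al. (2024) showed that a Tikhonov penalty steers this estimator to the least-norm solution. We ask where it goes without one. We show that noise in the first stage is itself a penalty, and we compute the resulting limit. Monte Carlo integration with independent draws selects the least-norm solution, and so does a split-sample histogram with equiprobable cells. Other first stages select other solutions. In particular, data reuse pulls the limit toward the confounded regression, and a kernel first stage can overshoot it.

For the two least-norm first stages, we determine the worst-case squared error over finite classes $\mathcal H$ that contain the population minimizer. With $D$ first-stage degrees of freedom, negligible first-stage bias and source exponent $\beta$, it is of order $\log|\mathcal H|/D+(D/n)^{\min(\beta,2)}$. Tuning $D$ and refitting on residuals gives the rate $\delta_n^{2\beta/(\beta+1)}$, where $\delta_n$ is the statistical complexity. This improves the published general-class exponents for every $\beta>1$, and that of Regularized DeepIV for every $\beta>0$.

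## 1 Introduction

Nonparametric IV regression seeks a function $h$ with $\mathbb E[Y-h(X)\mid Z]=0$. Writing $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$, this is the equation $\mathcal Th=r_0$, which is ill-posed and may have many solutions. DeepIV (Hartford et al., 2017) estimates the law of $X$ given $Z$, builds an operator $\hat{\mathcal T}$ from it, and fits $\hat{\mathcal T}h$ to $Y$ by least squares.

Li et al. (2024) add a penalty $\alpha\|h\|^2$ to the second stage and prove that the resulting estimator, Regularized DeepIV (RDIV), converges to the least-norm solution. Their bound is infinite at $\alpha=0$, where the population loss cannot tell two solutions apart. The empirical loss can, however, because $\hat{\mathcal T}$ does not annihilate the null space of $\mathcal T$. This raises the question of this paper:

> *Which solution does DeepIV choose when it is left alone, and at what rate?*

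Least squares prefers functions $h$ for which $\hat{\mathcal T}h$ has small variance. That variance is proportional to $\operatorname{Var}(h(X)\mid Z)$, whose mean on the solution set is $\|h\|^2-\|r_0\|^2$. A noisy first stage therefore already carries a Tikhonov penalty. We prove three results about it.

1. **The limit.** We identify the selected solution for first stages that are linear smoothers, and for simulation from a fitted density (Theorems 6 and 8).
2. **The rate.** We give matching upper and lower bounds (Theorems 9 and 10). The usual trade-off is reversed: more first-stage degrees of freedom lower the variance of DeepIV and raise its bias.
3. **Iteration.** Refitting on residuals uses all of the source condition. For convex classes the error grows like $m^2$ in the number of rounds, where earlier bounds are exponential (Theorem 11).

**Table 1.** Guarantees for general function classes when all statistical errors have size $\delta_n$. Here $\beta_k=\min(\beta,k)$. Iteration is allowed, and for $\beta>1$ the population iterates are taken to lie in the class.

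| | No penalty | No minimax oracle | No uniqueness | Squared $L_2$ error |
|---|---|---|---|---|
| Hartford et al. (2017) | ✓ | ✓ | | none |
| Bennett et al. (2023) | | | ✓ | $\delta_n^{2\max\{\beta_1/(\beta_1+1),\ \beta/(\beta+2)\}}$ |
| Li et al. (2024) | | ✓ | ✓ | $\delta_n^{2\beta/(\beta+2)}$ |
| Ghassami et al. (2025) | | ✓ | ✓ | $\delta_n^{2\max\{\beta_1/(\beta_1+1),\ \beta_3/(\beta_3+2)\}}$ |
| This paper | ✓ | ✓ | ✓ | $\delta_n^{2\beta/(\beta+1)}$ |

## 2 Related Works

**Nonparametric IV.** Without uniqueness, convergence is usually obtained through an explicit penalty (Florens et al., 2011; Chen and Pouzo, 2012). This includes the three analyses in Table 1 and the adaptive versions of Tan and Syrgkanis (2026). Ghassami et al. (2025) also debias the loss with an additional regression. When the error of the fitted density dominates, their bound can be better than our bound for simulation.

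**First-stage noise.** The variance term that we use is well known as a source of bias. It appears in simulated least squares (Laffont et al., 1995), in Bellman residual minimization (Antos et al., 2008), and in the one-draw DeepIV loss (Puli and Ranganath, 2020). Recent nonparametric work removes or bounds this noise and then adds a separate penalty (van der Laan et al., 2025; Kang et al., 2026).

In linear IV, many instruments bias two-stage least squares toward ordinary least squares (Bekker, 1994), and sample splitting redirects the bias toward zero (Angrist and Krueger, 1995). Phillips (1989) derives limits under partial identification. The closest precursor of our limit theorem is Han and Phillips (2006), who show for finite-dimensional parameters that the variability of many moments can determine the limit of GMM.

The idea that noise acts as Tikhonov regularization goes back to Bishop (1995), and refitting on residuals is $L_2$ boosting (Bühlmann and Yu, 2003). To our knowledge, the explicit nonparametric limits and the sharp rates for unpenalized DeepIV are new.

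## 3 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under the data law, and $|\cdot|$ for the Euclidean norm. The vector $(h(X_j))_j$ is $h(\mathbf X)$, and a subscript $I$ restricts a vector to the index set $I$. Constants $c,C>0$ depend only on the bound $\kappa\ge2$ introduced below, and in Section 8 also on $\beta$.

Let $N(\tau)$ be the smallest size of a sup-norm $\tau$-net contained in the class $\mathcal H$. For a failure probability $\zeta\in(0,1)$, held fixed in asymptotic statements, define
$$\Gamma_n=\inf_{\tau>0}\{\log N(\tau)+n\tau\}+\log(e/\zeta),\qquad \delta_n^2=\Gamma_n/n .$$
For finite classes and for networks with bounded weights, $\delta_n$ agrees with the usual critical radius bound up to logarithms. For larger classes it can be bigger. Every compact class has $\Gamma_n=o(n)$.

## 4 Problem Statement and Preliminaries

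We observe i.i.d. triples $(X_i,Y_i,Z_i)$, $i\le n$. Throughout, $|Y|\le1$, every $h\in\mathcal H$ has $\|h\|_\infty\le1$, and empirical minimizers are assumed to exist and be measurable. We assume that $\mathcal Th=r_0$ is solvable and write $h_0$ for its least-norm solution. Where stated, we use the following two conditions.

**Assumption 1 (Source condition).** $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$ for some $\beta>0$ and $\|w_0\|\le1$.

**Assumption 2 (Bounded densities).** With respect to a probability measure $\mu$, the conditional density $g_0(x\mid z)$ and any fitted conditional density $\hat g$ take values in $[1/\kappa,\kappa]$.

We say that an estimator **selects** a functional $\Omega$ if its sup-norm distance to
$$\operatorname{argmin}\{\Omega(h):h\in\mathcal H,\ \mathcal Th=r_0\}$$
tends to zero in probability. If $h_0\in\mathcal H$, selecting $\|h\|^2$ implies convergence to $h_0$ in $L_2$.

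## 5 DeepIV and Its Implicit Penalty

Let $I\subseteq[n]$ index the second-stage observations. The estimator is
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\ \sum_{i\in I}\Big\{\big(Y_i-(\hat{\mathcal T}h)_i\big)^2+\alpha\,h(X_i)^2\Big\}.\tag{1}$$
DeepIV is the case $\alpha=0$, which we assume everywhere except in Theorem 6 and its discussion.

A first stage is **linear** if $\hat{\mathcal T}h=Wh(\mathbf X)$ for a matrix $W\in\mathbb R^{I\times[n]}$ determined by the instruments. Put
$$a_j=\sum_{i\in I}W_{ij}^2,\qquad D=\sum_ja_j .$$
We call $D$ the **degrees of freedom** of the first stage.

**Lemma 3 (Implicit penalty).** Given $\mathbf Z$, the expectation of $|\mathbf Y_I-Wh(\mathbf X)|^2$ equals, up to a term free of $h$,
$$|r_0(\mathbf Z_I)-W\,\mathcal Th(\mathbf Z)|^2+\sum_ja_j\operatorname{Var}(h(X)\mid Z_j)-2\sum_{j\in I}W_{jj}\operatorname{Cov}(Y,h(X)\mid Z_j).$$

*Proof.* Write the second moment of each coordinate as its squared mean plus its variance, and use independence of the observations. ∎

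Our rates concern two particular first stages, each with an integer parameter $B\ge2$.

**(S) Simulation.** Fit $\hat g$ on an independent sample by any method, and put $\eta^2=\mathbb E_Z\int(\hat g-g_0)^2d\mu$. For each $i\in I=[n]$, draw $X_{i1},\dots,X_{iB}$ independently from $\hat g(\cdot\mid Z_i)$ and set
$$(\hat{\mathcal T}h)_i=B^{-1}\sum_bh(X_{ib}).$$
This is linear in the synthetic observations, with $D=n/B$.

**(C) Cells.** Partition the instrument space into $K$ cells of equal probability, and let $B=\lfloor n/(4K)\rfloor$. In each cell, give the first $B$ observations to the first stage and the next $B$ to $I$. Let $(\hat{\mathcal T}h)_i$ be the first-stage average of $h(X)$ in the cell of $Z_i$. This is the nonparametric MLE among conditional laws that are constant on cells, and $D=K$.

By Chernoff's bound, every cell in (C) has at least $2B$ observations with probability at least $1-Ke^{-n/(8K)}$. All statements about (C) are conditional on this event. We write $Q$ for conditional expectation given the cell, and $\xi=\|(\mathrm{Id}-Q)\mathcal T\|_{\rm op}$ for the resolution error of the partition.

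For (S) with $\hat g=g_0$, the population loss per observation is a constant plus
$$\|r_0-\mathcal Th\|^2+B^{-1}\big(\|h\|^2-\|\mathcal Th\|^2\big).$$
Its minimizer over $L_2(X)$ is
$$h_B=(1+\lambda)(\mathcal T^*\mathcal T+\lambda)^{-1}\mathcal T^*r_0,\qquad \lambda:=\frac1{B-1}.\tag{2}$$
Up to the factor $1+\lambda$, this is the RDIV target with $\alpha=\lambda$. Estimating the gradient from two independent batches, as Hartford et al. (2017) propose in order to make it unbiased, removes this penalty.

## 6 Which Solution Is Selected

**Assumption 4 (Continuity).** The spaces $\mathcal X,\mathcal Z$ are compact metric spaces and $P_Z$ has full support. The law of $(X,Y)$ given $Z=z$ is weakly continuous in $z$. The class $\mathcal H$ is compact in $C(\mathcal X)$ and contains a solution.

**Assumption 5 (Regular linear first stage).** The set $I$ is deterministic with $|I|\ge n/2$, and the following hold, with limits in probability.

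- (a) $\Gamma_n/D\to0$ and $D/n\to0$. With probability tending to one, $\|W\|_{\rm op}\le\kappa$ and $\sum_{j\in I}|W_{jj}|\le\kappa D$.
- (b) $|Wv(\mathbf Z)-v(\mathbf Z_I)|^2/n\to0$ for every continuous $v$. Also $|\Pi\{r_0(\mathbf Z_I)-Wr_0(\mathbf Z)\}|^2/D\to0$, where $\Pi$ projects onto the column space of $W$.
- (c) There are a probability measure $\nu$ and a number $\rho$ such that, for every continuous $v$,
$$\frac1D\sum_ja_jv(Z_j)\to\int v\,d\nu,\qquad \frac1D\sum_{j\in I}W_{jj}v(Z_j)\to\rho\int v\,d\nu .$$

The measure $\nu$ records where the first stage spends its degrees of freedom. The number $\rho$ records how much each observation is used to predict itself.

**Theorem 6 (Limit of DeepIV and RDIV).** Suppose Assumptions 4 and 5 hold, $\alpha\to0$, and $\alpha|I|/(D+\alpha|I|)\to\omega\in[0,1]$ in probability. Then the estimator (1) selects
$$(1-\omega)\int\mathbb E\big[(h(X)-\rho Y)^2\mid Z=z\big]\,\nu(dz)+\omega\|h\|^2 .$$
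DeepIV is the case $\omega=0$.

When $\nu=P_Z$, the minimizer over all solutions is
$$h_0+(1-\omega)\,\rho\,P_{\ker\mathcal T}\,\mathbb E[Y\mid X],\tag{3}$$
and this is the limit whenever it lies in $\mathcal H$. Thus DeepIV fills the unidentified directions with $\rho$ times the confounded regression. If that component is nonzero, RDIV removes it only when $\alpha\gg D/n$.

**Proposition 7 (Examples).** Let Assumption 4 hold, and let $Z$ have a continuous positive density on $[0,1]^d$. Assumption 5 holds in each case below.

1. *Histograms.* Take $K\gg\Gamma_n$ cells of vanishing diameter, with smallest probability $\gg(\log n)/n$. Suppose the empirical measure of one point per cell converges weakly to $\nu$. Then $\rho=1$ if both stages use all the data, and $\rho=0$ if each uses its own half. Equal cubes give Lebesgue measure for $\nu$, and equiprobable cells give $\nu=P_Z$.
2. *Kernels.* View $[0,1]^d$ as a torus and let $r_0$ be Lipschitz. Use Nadaraya–Watson weights on all the data, with a symmetric, Lipschitz, compactly supported probability density $\mathsf k$. Let the bandwidth $b$ satisfy $\max(\Gamma_n,nb^2)\ll b^{-d}\ll n/\log n$. Then $\nu$ is Lebesgue measure and $\rho=\mathsf k(0)/\int\mathsf k^2$.
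3. *Polynomials.* Let $d=1$, and let $W$ be least-squares projection onto polynomials of degree below $K$, on all the data. Suppose $K\gg\Gamma_n$ and $K^2\log K\ll n$. Then $\nu$ is the arcsine law and $\rho=1$.

For the product triangular kernel, $\rho=(3/2)^d$. The confounded component in (3) is then amplified by a factor exponential in the number of instruments.

For simulation, the integration rule determines the limit. By **stratified draws** we mean $X_{ib}=\hat F^{-1}((b-U_{ib})/B\mid Z_i)$, where $\hat F$ is the distribution function of $\hat g$ and the $U_{ib}$ are independent uniforms.

**Theorem 8 (Limit under simulation).** Suppose Assumptions 2 and 4 hold and $B\to\infty$. The limits below are in probability.

- (i) If $B(\delta_n^2+\eta^2)\to0$, then DeepIV with first stage (S) selects $\|h\|^2$.
- (ii) Let $\mathcal X=[0,1]$ with Lebesgue measure $\mu$, let $g_0$ be continuous, and let $\mathcal H$ be compact in $C^1[0,1]$. If $B^3(\delta_n^2+\eta^2)\to0$ and $\|\hat g-g_0\|_\infty\to0$, then DeepIV with stratified draws selects
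$$\int_0^1h'(x)^2\ \mathbb E\big[1/g_0(x\mid Z)\big]\,dx .$$

A routine variance reduction therefore changes the limit from the smallest solution to the smoothest one.

## 7 Finite Sample Guarantees

Define
$$\|f\|_B^2=B^{-1}\|f\|^2+(1-B^{-1})\|\mathcal Tf\|^2,$$
so that $\|\mathcal Tf\|\le\|f\|_B\le\|f\|$. The next theorem needs neither continuity nor convexity of $\mathcal H$.

**Theorem 9 ($L_2$ rate of DeepIV).** Suppose Assumptions 1 and 2 hold, and some $\bar h\in\mathcal H$ has $\|\bar h-h_B\|_B\le\epsilon$. With first stage (S), with probability at least $1-\zeta$,
$$\|\hat h-h_0\|^2\le C\Big\{\frac{\delta_n^2+\eta^2+\epsilon^2}{\lambda}+\lambda^{\min(\beta,2)}\Big\}.$$
With first stage (C) and $\xi^2\le\lambda$, the same holds with $\eta$ omitted. In particular, if $h_B\in\mathcal H$, first stage (C) gives
$$\|\hat h-h_0\|^2\le C\Big\{\frac{\Gamma_n}{K}+\Big(\frac Kn\Big)^{\min(\beta,2)}\Big\}.\tag{4}$$

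**Sketch of the proof.** The curvature of the loss in a direction $f$ is about $\|f\|_B^2$, which is only $\|f\|^2/B$ on the null space. We show that the fluctuations are equally small there, being of order $\delta_n\|f\|_B+\delta_n^2$. For (C), this requires a bound on a bilinear form in the data, together with the fact that $r_0-\mathcal Th_B$ has size at most $\sqrt\lambda$. Converting from $\|\cdot\|_B$ to $\|\cdot\|$ then costs a single factor $1/\lambda$. Appendix C has the full proof.

For the MLE over a class $\mathcal G$, Li et al. (2024) bound the squared Hellinger error by $O(\delta_{n,\mathcal G}^2+\epsilon_{\mathcal G})$. Here $\delta_{n,\mathcal G}$ is the critical radius and $\epsilon_{\mathcal G}$ is the Kullback–Leibler approximation error. Under Assumption 2 the same bound holds for $\eta^2$. Put $\Delta=\delta_n^2+\eta^2$. Theorem 9 has three consequences.

**Misspecified or merely realizable classes.** If $\mathcal H$ contains a function within $L_2$ distance $\epsilon_{\mathcal H}$ of $h_0$, then (8) below gives $\epsilon^2\le C(\epsilon_{\mathcal H}^2+\lambda^{1+\min(\beta,1)})$. Hence
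$$\|\hat h-h_0\|^2\le C\big\{(\Delta+\epsilon_{\mathcal H}^2)/\lambda+\lambda^{\min(\beta,1)}\big\}.$$
The corresponding RDIV bound has $\Delta/\alpha^2$ in place of $\Delta/\lambda$. For $\beta\le1$ and $h_0\in\mathcal H$, taking $B\asymp\Delta^{-1/(\beta+1)}$ gives the rate $\Delta^{\beta/(\beta+1)}$.

**Smoother solutions.** If $h_B\in\mathcal H$, the same rate holds up to $\beta=2$, where it is $\Delta^{2/3}$. The earlier results in Table 1 give $\Delta^{1/2}$ there. Realizability of the regularized solutions is assumed explicitly by Bennett et al. (2023) and Ghassami et al. (2025), and it underlies the bias bound used by Li et al. (2024).

**No density estimation rate is needed.** The bound (4) contains no first-stage critical radius. Suppose $Z$ is uniform on $[0,1]^d$ and $z\mapsto g_0(\cdot\mid z)$ is Lipschitz into $L_2(\mu)$, so that cubes give $\xi=O(K^{-1/d})$. If $d/2<\beta\le2$ and $\Gamma_n=O(\log n)$, then (4) with $K\asymp n^{\beta/(\beta+1)}$ is $O(n^{-\beta/(\beta+1)}\log n)$. No smoothness of $g_0$ in $x$ is used.

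## 8 Lower Bounds

The first term of (4) does not involve the sample size. We show that it is present for every linear first stage of bounded norm, and that the second term is also needed.

**Theorem 10 (Sharpness).**

- (a) Fix the instruments, a matrix $W$ with $\|W\|_{\rm op}\le\kappa$, and an integer $1\le M\le D$. There are a model with $g_0\equiv1$ and $h_0=0$, and a class $\mathcal H\ni0$ of size $2^M+1$, for which DeepIV satisfies
$$\mathbb P\big(\|\hat h-h_0\|^2\ge cM/D\big)\ge c .$$
- (b) Use (S) with $\hat g=g_0$, or (C) with $K$ even, and let $1\le M\le D$. There are a model satisfying Assumptions 1 and 2, with $\xi=0$ in case (C), and a class of size at most $2^M+1$ containing $h_0$ and $h_B$, for which DeepIV satisfies
$$\mathbb P\big(\|\hat h-h_0\|^2\ge c\{M/D+(D/n)^{\min(\beta,2)}\}\big)\ge c .$$
- (c) There are two models satisfying Assumptions 1 and 2, with the same law of $(X,Z)$, such that every estimator has squared error at least $cn^{-\beta/(\beta+1)}$ with probability at least $c$ in one of them.

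Part (b) matches Theorem 9. Part (c) is the classical two-point bound, and it shows that no method can improve the exponent $\beta/(\beta+1)$.

Part (a) explains when an explicit penalty is needed. A linear first stage with few degrees of freedom may be very accurate, but it leaves DeepIV unregularized however large $n$ is.

## 9 Extension to Iterative Version

To use $\beta>2$, we run DeepIV again on its own residuals, with the same data and the same $\hat{\mathcal T}$. Fix a step size $\theta\in[1-1/B,1]$, set $\hat h^{(0)}=0$, and let
$$\hat h^{(j)}\in\operatorname*{argmin}_{h\in\mathcal H}\sum_{i\in I}\Big(\theta\{Y_i-\hat h^{(j-1)}(X_i)\}-\big(\hat{\mathcal T}(h-\hat h^{(j-1)})\big)_i\Big)^2 .$$
The population iterates are $h^{(0)}=0$ and
$$h^{(j)}=h^{(j-1)}+\theta(1+\lambda)(\mathcal T^*\mathcal T+\lambda)^{-1}\mathcal T^*\mathcal T(h_0-h^{(j-1)}).\tag{5}$$
For $\theta=1$, the first round is DeepIV. For $\theta=1-1/B$, (5) is exactly iterated Tikhonov regularization, so the realizability condition is the same as in earlier work.

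**Theorem 11 ($L_2$ rate of iterated DeepIV).** Suppose Assumptions 1 and 2 hold, and for each $1\le j\le m$ some $\bar h_j\in\mathcal H$ has $\|\bar h_j-h^{(j)}\|_B\le\epsilon$. Use (S), or use (C) with $\xi^2\le\lambda$ and define $\eta^2=\xi^4\lambda^{\min(\beta,2)-1}$. With probability at least $1-\zeta$,
$$\|\hat h^{(m)}-h_0\|^2\le C\Big\{c_m^2\,\frac{\delta_n^2+\eta^2+\epsilon^2}{\lambda}+\lambda^{\min(\beta,2m)}\Big\},$$
where $c_m=m$ if $\mathcal H$ is convex and $c_m=2^m$ otherwise.

Under (S) with $\epsilon=0$ and $m=\lceil\beta/2\rceil$, tuning $B$ gives $O(c_m^2\Delta^{\beta/(\beta+1)})$ for every $\beta>0$. The bound for iterated RDIV is $O(16^{2m}\Delta^{\beta/(\beta+2)})$.

## 10 Conclusion

The first stage of DeepIV supplies a penalty of strength $D/n$. Its norm is set by where the first stage spends its degrees of freedom, and its center is set by data reuse. With independent noise of the right size, unpenalized DeepIV reaches the least-norm solution with the optimal exponent.

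Our results for exact integration cover linear first stages, so the training noise of a neural first stage is not analyzed. Our choice of $B$ also depends on $\beta$.

## Appendix A. Concentration for Linear First Stages

We use three standard inequalities (Vershynin, 2018, Chapters 2 and 5). Let $q\ge2$, and let $\|\cdot\|_{L_q}$ denote the moment norm.

- *Hoeffding.* For independent centered $U_j\in[-4,4]$, we have $\|\sum_jt_jU_j\|_{L_q}\le C\sqrt q\,|t|$.
- *Bernstein.* A sum of independent centered variables bounded by $b$, with total variance $\sigma^2$, has $L_q$ norm at most $C(\sigma\sqrt q+bq)$.
- *Talagrand.* A convex $L$-Lipschitz function $F$ of independent variables in $[-4,4]$ has $\|F-\mathbb EF\|_{L_q}\le CL\sqrt q$. For $F\ge0$, the case $q=2$ lets us replace $\mathbb EF$ by $(\mathbb EF^2)^{1/2}$.

Write $\mathring u=u-\mathbb Eu$.

**Lemma 12.** Let the pairs $(u_j,f_j)\in[-2,2]^2$ be independent. Let $V,W$ be fixed matrices of the same shape with operator norm at most $\kappa$, and put $s(f)^2=\mathbb E|Wf|^2$. Then
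$$\big\|\,|Wf|-s(f)\big\|_{L_q}\le C\sqrt q,\qquad \big\|(V\mathring u)^\top Wf-\mathbb E[(V\mathring u)^\top Wf]\big\|_{L_q}\le C\{\sqrt q\,s(f)+q\}.$$

*Proof.* The first bound is Talagrand's inequality. For the second, put $A=V^\top W$ and $\sigma^2=\sum_ja_j\operatorname{Var}f_j$, so that $s(f)^2=|W\mathbb Ef|^2+\sigma^2$. The centered variable equals
$$\mathring u^\top A\,\mathbb Ef+\sum_jA_{jj}\big(\mathring u_j\mathring f_j-\mathbb E[\mathring u_j\mathring f_j]\big)+\sum_{i\ne j}A_{ij}\mathring u_i\mathring f_j .$$
Hoeffding's inequality bounds the first term by $C\sqrt q\,|W\mathbb Ef|$. Since $|A_{jj}|\le\kappa\sqrt{a_j}\le\kappa^2$, Bernstein's inequality bounds the second by $C(\sigma\sqrt q+q)$.

The third term is four times the average, over all subsets $\Lambda$ of the indices, of $\sum_{i\in\Lambda,j\notin\Lambda}A_{ij}\mathring u_i\mathring f_j$. Fix $\Lambda$, and let $f^\Lambda$ be $\mathring f$ with the coordinates in $\Lambda$ set to zero. Conditionally on the pairs outside $\Lambda$, Hoeffding's inequality bounds this sum by $C\sqrt q\,|Wf^\Lambda|$. Since $\mathbb E|Wf^\Lambda|^2\le\sigma^2$, Talagrand's inequality gives $\|\,|Wf^\Lambda|\,\|_{L_q}\le\sigma+C\sqrt q$. Minkowski's inequality over $\Lambda$ finishes the proof. ∎

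**Uniform version.** Choose $\tau\le2$ with $\log N(\tau)+n\tau\le\Gamma_n$. Let $u$ be $\mathbf Y$ or $h(\mathbf X)$ with $h\in\mathcal H$. Let $f\in\mathcal H-\mathcal H$, identified with $f(\mathbf X)$, and let $V$ be $W$ or restriction to $I$. Apply Markov's inequality with $q=C\Gamma_n$, and take a union bound over a $\tau$-net.

Passing from the net to $\mathcal H$ changes the inner products by at most $Cn\tau\le C\Gamma_n$, and the norms by at most $C\sqrt n\,\tau\le C\sqrt{\Gamma_n}$. Hence, with probability at least $1-\zeta/2$, simultaneously for all these choices,
$$\big||Wf|-s(f)\big|\le C\sqrt{\Gamma_n},\qquad \big|(V\mathring u)^\top Wf-\mathbb E[(V\mathring u)^\top Wf]\big|\le C\{\sqrt{\Gamma_n}\,s(f)+\Gamma_n\}.\tag{6}$$
Here and below, expectations are computed for fixed functions before an estimator is substituted.

## Appendix B. Proofs of Theorem 6, Proposition 7 and Theorem 8

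Let $\Omega$ be continuous on the compact class $\mathcal H$, and let $h^\circ$ minimize it among solutions. To show that $\hat h$ selects $\Omega$, it suffices to prove
$$\|\mathcal T\hat h-r_0\|=o_P(1),\qquad \Omega(\hat h)\le\Omega(h^\circ)+o_P(1).\tag{7}$$
Indeed, the continuous function $\|\mathcal Th-r_0\|+(\Omega(h)-\Omega(h^\circ))_+$ vanishes only on the set of minimizers. By compactness, it is bounded away from zero outside any neighborhood of that set.

**Proof of Theorem 6.** Define
$$\Omega_n(h)=\frac1D\Big\{\sum_ja_j\operatorname{Var}(h\mid Z_j)-2\sum_{j\in I}W_{jj}\operatorname{Cov}(Y,h\mid Z_j)\Big\},$$
$$\Omega(h)=(1-\omega)\int\{\operatorname{Var}(h\mid z)-2\rho\operatorname{Cov}(Y,h\mid z)\}\,\nu(dz)+\omega\|h\|^2 .$$
By continuity and full support, every solution in $\mathcal H$ has $\mathcal Th(z)=r_0(z)$ at every $z$. On solutions, $\Omega$ therefore differs from the stated functional by a constant.

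Condition on $\mathbf Z$. Put $f=\hat h-h^\circ$ and $R=\mathbf Y_I-Wh^\circ(\mathbf X)$. The squared loss at $\hat h$ minus that at $h^\circ$ is
$$|Wf|^2-2\mathring R^\top Wf-2(\Pi\,\mathbb ER)^\top Wf .$$
Assumption 5 gives $|\Pi\,\mathbb ER|=o_P(\sqrt D)$ and $\Gamma_n=o_P(D)$. With $t=|W\,\mathcal Tf(\mathbf Z)|$, we have $s(f)\le t+2\sqrt D$ and
$$s(f)^2-2\,\mathbb E[\mathring R^\top Wf]=t^2+D\{\Omega_n(\hat h)-\Omega_n(h^\circ)\}.$$
By (6) and Young's inequality, the difference in squared loss is at least
$$t^2/2+D\{\Omega_n(\hat h)-\Omega_n(h^\circ)\}-o_P(D).$$

Assumption 5(c) gives the limit of $\Omega_n(h)$ for each $h$, and $|I|^{-1}\sum_{i\in I}h(X_i)^2\to\|h\|^2$. These functionals are uniformly Lipschitz in sup norm, so both limits are uniform on $\mathcal H$. Put $D_\alpha=D+\alpha|I|$. Optimality of $\hat h$ now gives
$$t^2/2+D_\alpha\{\Omega(\hat h)-\Omega(h^\circ)\}\le o_P(D_\alpha).$$
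This proves the second part of (7).

Since $\Omega$ is bounded, the same inequality gives $t^2=O_P(D_\alpha)=o_P(n)$. By Assumption 5(b) and the law of large numbers, $|W\,\mathcal Tf(\mathbf Z)|^2/|I|\to\|\mathcal Tf\|^2$ for each fixed $f$. This limit is again uniform by compactness, which proves the first part of (7). ∎

**Proof of Proposition 7.**

*Histograms.* The first limit in (b) follows from uniform continuity. With a shared sample, $W$ is an orthogonal projection, so $\Pi\{r_0(\mathbf Z)-Wr_0(\mathbf Z)\}=0$. Also $a_j=W_{jj}$ is the reciprocal of the cell count. With probability tending to one no cell is empty, and then each cell has mass one in both sums in (c).

With split samples, let $N_k$ and $N_k'$ be the first- and second-stage counts in cell $k$. Chernoff's bound gives $\max_k|N_k'/N_k-1|\to0$. We have $W_{jj}=0$ and $\|W\|_{\rm op}^2=\max_kN_k'/N_k$, and the $a_j$ in cell $k$ sum to $N_k'/N_k$. The squared norm in the second part of (b) is $\sum_kN_k'(\bar r_k'-\bar r_k)^2$, where the bars denote the two cell averages of $r_0$. Given the counts, its mean is at most $\sum_k(1+N_k'/N_k)\operatorname{osc}_k(r_0)^2=o_P(K)$, where $\operatorname{osc}_k$ is the oscillation on cell $k$.

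*Kernels.* Let $p_Z$ be the density of $Z$. Since $nb^d\gg\log n$, Bernstein's inequality on a fine grid shows that the density estimates built from $\mathsf k$ and from $\mathsf k^2/\int\mathsf k^2$ converge uniformly to $p_Z$. Hence, uniformly in $j$,
$$a_j=\frac{\int\mathsf k^2+o_P(1)}{nb^dp_Z(Z_j)},\qquad W_{jj}=\frac{\mathsf k(0)+o_P(1)}{nb^dp_Z(Z_j)} .$$
The law of large numbers gives $D\sim b^{-d}\int\mathsf k^2$ and (c). The entries of $W$ are nonnegative, its row sums are $1$, and its column sums are $1+o_P(1)$ uniformly. This bounds $\|W\|_{\rm op}$. Finally, (b) follows from uniform continuity and $|r_0(\mathbf Z)-Wr_0(\mathbf Z)|^2=O(nb^2)=o_P(D)$.

*Polynomials.* Here $W$ is an orthogonal projection of rank $K$, so $a_j=W_{jj}$, $D=K$, and (b) follows from Weierstrass' theorem. Let $\phi$ be the vector of the first $K$ orthonormal polynomials of $P_Z$. Comparison with the Legendre polynomials gives $|\phi|^2\le K^2/\min p_Z$. The matrix Bernstein inequality then gives $\|(\mathbb E_n-\mathbb E)[v\phi\phi^\top]\|_{\rm op}\to0$ for every bounded $v$, where $\mathbb E_n$ is the sample mean. Thus
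$$\frac1K\sum_jW_{jj}v(Z_j)=\frac1K\operatorname{tr}\big(\mathbb E_n[\phi\phi^\top]^{-1}\mathbb E_n[v\phi\phi^\top]\big)=\frac1K\mathbb E[v|\phi|^2]+o_P(1).$$
For a positive density on an interval, $K^{-1}|\phi|^2dP_Z$ converges weakly to the arcsine law (Simon, 2009). ∎

**Proof of Theorem 8.** Condition on $\hat g$, and let $\bar{\mathcal T}$ be exact integration against it. Both sampling rules are unbiased for $\bar{\mathcal T}h$. The population loss is therefore
$$L(h)=\text{const}+\|r_0-\bar{\mathcal T}h\|^2+\mathbb E\operatorname{Var}\big((\hat{\mathcal T}h)_i\mid Z_i\big).$$
We claim that the last term is $\vartheta\{\Omega(h)+o_P(1)\}$, uniformly on $\mathcal H$.

In (i), this holds with $\vartheta=1/B$ and $\Omega(h)=\|h\|^2-\|\mathcal Th\|^2$, because $\eta\to0$. On solutions, this functional is $\|h\|^2$ minus a constant.

In (ii), put $\varphi=h\circ\hat F^{-1}(\cdot\mid z)$, whose derivative is $(h'/\hat g)\circ\hat F^{-1}$ almost everywhere. Each stratum has length at most $\kappa/B$ in $x$. Equicontinuity of the $h'$, continuity of $g_0$ and $\|\hat g-g_0\|_\infty\to0$ make the oscillation of $\varphi'$ on a stratum uniformly $o_P(1)$. The variance of $\varphi$ on a stratum is thus $(12B^2)^{-1}$ times its average of $\varphi'^2$, up to $o_P(B^{-2})$. Since $\int\varphi'^2du=\int h'^2/\hat g\,dx$, summing over the strata and dividing by $B^2$ proves the claim, with $\vartheta=1/(12B^3)$ and the stated $\Omega$.

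Now put $f=\hat h-h^\circ$ and $s^2=\mathbb E(\hat{\mathcal T}f)_i^2=\|\bar{\mathcal T}f\|^2+O_P(\vartheta)$. The loss difference at observation $i$ is at most $4|(\hat{\mathcal T}f)_i|$ in absolute value. Bernstein's inequality on a net gives $L(\hat h)-L(h^\circ)\le O_P(\delta_ns+\delta_n^2)$. Also $\|r_0-\bar{\mathcal T}h^\circ\|\le\eta$ and $\delta_n^2+\eta^2=o_P(\vartheta)$. Therefore
$$\tfrac12\|\bar{\mathcal T}f\|^2+\vartheta\{\Omega(\hat h)-\Omega(h^\circ)\}\le o_P(\vartheta).$$
Since $\vartheta\to0$ and $\|(\mathcal T-\bar{\mathcal T})f\|\le2\eta$, this implies (7). ∎

## Appendix C. Proofs of Theorems 9 and 11

Theorem 9 is the case $m=\theta=1$ of Theorem 11, because $\eta^2/\lambda\le\lambda^{\min(\beta,2)}$ under (C). We may assume $\delta_n^2,\eta^2,\epsilon^2\le\lambda$, since otherwise the bound follows from $\|\hat h^{(m)}-h_0\|\le2$. Note that $1/B\le\lambda\le2/B$. Set $\bar h_0=0$. We condition on $\hat g$ under (S), and on the cell labels under (C).

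**Step 1: Bias.** One step of (5) multiplies $h_0-h^{(j-1)}$ by a function of $\mathcal T^*\mathcal T$. At a spectral value $t\in[0,1]$, this function lies between $(1-t)\lambda/(t+\lambda)$ and $\lambda/(t+\lambda)$. Since $t^\gamma\{\lambda/(t+\lambda)\}^j\le\lambda^{\min(\gamma,j)}$ for $\gamma\ge0$, Assumption 1 gives
$$\|h^{(j)}-h_0\|^2\le\lambda^{\min(\beta,2j)},\qquad \|\mathcal T(h^{(j)}-h_0)\|^2\le\lambda^{\min(\beta+1,2j)}.\tag{8}$$
In particular, $\|\mathcal T(\bar h_j-h_0)\|\le2\sqrt\lambda$ for $j\ge1$.

**Step 2: Expected curvature and score.** Let $p$ be the density of $X$. Under (S), let $\bar{\mathcal T}$ be integration against $\hat g$, and let $\bar p=\mathbb E_Z\hat g(\cdot\mid Z)$. Under (C), let $\bar{\mathcal T}=Q\mathcal T$ and $\bar p=p$.

For a current function $h$ and a previous function $\tilde h$, the residuals are
$$R_i=\theta\{Y_i-\tilde h(X_i)\}-(\hat{\mathcal T}(h-\tilde h))_i .$$
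Put
$$\hat{\mathsf a}(f,k)=\frac1{|I|}\sum_i(\hat{\mathcal T}f)_i(\hat{\mathcal T}k)_i,\qquad \hat\Psi(h,\tilde h;f)=\frac1{|I|}\sum_iR_i(\hat{\mathcal T}f)_i .$$
Their expectations are
$$\mathsf a(f,k)=\frac1B\int fk\,\bar p\,d\mu+\Big(1-\frac1B\Big)\langle\bar{\mathcal T}f,\bar{\mathcal T}k\rangle,$$
$$\Psi(h,\tilde h;f)=\theta\langle\mathcal T(h_0-\tilde h),\bar{\mathcal T}f\rangle-\mathsf a(h-\tilde h,f).$$

Write $\|f\|_{\mathsf a}^2=\mathsf a(f,f)$. Under (S), we have $\|\mathcal T-\bar{\mathcal T}\|_{\rm op}\le C\eta$ and $\|\bar p-p\|_{L_2(\mu)}\le\eta$. In both cases $\|\mathcal T-\bar{\mathcal T}\|_{\rm op}\le C\sqrt\lambda$. Together with Jensen's inequality and Assumption 2, this gives
$$\|\bar{\mathcal T}f\|\le\|f\|_{\mathsf a},\qquad \|f\|\le C\sqrt B\,\|f\|_{\mathsf a},\qquad \|f\|_B\le C\|f\|_{\mathsf a}.\tag{9}$$

**Step 3: The comparators nearly solve the score equation.** Let $\Psi_0$ be $\Psi$ with $(\mathcal T,p)$ in place of $(\bar{\mathcal T},\bar p)$. Recursion (5) says that $\Psi_0(h^{(j)},h^{(j-1)};\cdot)=0$. Hence
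$$|\Psi_0(\bar h_j,\bar h_{j-1};f)|\le3\epsilon\|f\|_B .$$
Put $k=\bar h_j-\bar h_{j-1}$ and
$$v=\theta(h_0-\bar h_{j-1})-(1-B^{-1})k=(1-B^{-1})(h_0-\bar h_j)+(\theta-1+B^{-1})(h_0-\bar h_{j-1}).$$
By (8), $\|\mathcal Tv\|\le C\sqrt\lambda$ and $\|v\|\le3\lambda^{\min(\beta,2)/2}+\sqrt B\,\epsilon$.

We evaluate $\Psi-\Psi_0$ at $(\bar h_j,\bar h_{j-1};f)$. Under (C), it equals
$$-\langle(\mathrm{Id}-Q)\mathcal Tv,(\mathrm{Id}-Q)\mathcal Tf\rangle,$$
which is at most $\xi^2\|v\|\|f\|$ in absolute value. Under (S), it equals
$$\langle\mathcal Tv,(\bar{\mathcal T}-\mathcal T)f\rangle+(1-B^{-1})\langle(\mathcal T-\bar{\mathcal T})k,\bar{\mathcal T}f\rangle-B^{-1}\int kf\,(\bar p-p)\,d\mu .$$
Since $\|k\|_\infty\le2$, this is at most $C\eta(\sqrt\lambda\|f\|+\|\bar{\mathcal T}f\|)$ in absolute value. In both cases, (9) yields
$$|\Psi(\bar h_j,\bar h_{j-1};f)|\le C(\epsilon+\eta)\|f\|_{\mathsf a}.\tag{10}$$

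**Step 4: Dependence on the previous round.** For any $k$ with $\|k\|_\infty\le2$,
$$\Psi(h,\tilde h+k;f)-\Psi(h,\tilde h;f)=\big\{\mathsf a(k,f)-\theta\langle\bar{\mathcal T}k,\bar{\mathcal T}f\rangle\big\}+\theta\langle(\bar{\mathcal T}-\mathcal T)k,\bar{\mathcal T}f\rangle .$$
By (9), the symmetric form in braces lies between $0$ and $\mathsf a$. The last term vanishes under (C), and is at most $C\eta\|f\|_{\mathsf a}$ under (S). Thus
$$|\Psi(h,\tilde h+k;f)-\Psi(h,\tilde h;f)|\le(\|k\|_{\mathsf a}+C\eta)\|f\|_{\mathsf a}.\tag{11}$$

**Step 5: Fluctuations.** We claim that, with probability at least $1-\zeta$,
$$\big|\hat{\mathsf a}(f,f)-\|f\|_{\mathsf a}^2\big|+\big|(\hat\Psi-\Psi)(h,\tilde h;f)\big|\le C(\delta_n\|f\|_{\mathsf a}+\delta_n^2)\tag{12}$$
for all $f\in\mathcal H-\mathcal H$, all $\tilde h\in\mathcal H\cup\{0\}$, and all $h\in\mathcal H$ with $\|\mathcal T(h-h_0)\|\le2\sqrt\lambda$. The last set has a $2\tau$-net of size at most $N(\tau)$. As in Appendix A, it therefore suffices to treat fixed functions with $q=C\Gamma_n$.

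Under (S), the summands are i.i.d. and bounded, with second moments at most $C\|f\|_{\mathsf a}^2$. Bernstein's inequality gives (12).

Under (C), we have $\|W\|_{\rm op}=1$, $|I|=KB\ge n/8$ and $s(f)^2=|I|\,\|f\|_{\mathsf a}^2$. So (6) controls everything except
$$\frac1{|I|}(\mathbb ER)^\top W\mathring f=\frac1{KB}\sum_{l=1}^Ke_l\sum_{j\in F_l}\mathring f_j .$$
Here $F_l$ is the first-stage part of cell $l$, and $e_l$ is the value on that cell of $Q\mathcal T\{(h_0-h)-(1-\theta)(h_0-\tilde h)\}$. We have $|e_l|\le4$ and $K^{-1}\sum_le_l^2\le C\lambda$. Assumption 2 gives $\operatorname{Var}f_j\le\kappa^2\|f\|^2$. The variance of the sum is therefore at most $C\lambda\|f\|^2/n\le C\|f\|_{\mathsf a}^2/n$, and Bernstein's inequality gives (12).

**Step 6: Recursion.** Put $f=\hat h^{(j)}-\bar h_j$ and $x_j=\|f\|_{\mathsf a}$, so that $x_0=0$. Comparing the losses at $\hat h^{(j)}$ and $\bar h_j$ gives
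$$\hat{\mathsf a}(f,f)\le\chi\,\hat\Psi(\bar h_j,\hat h^{(j-1)};f)$$
with $\chi=2$. If $\mathcal H$ is convex, the first-order condition along the segment between them gives the same inequality with $\chi=1$. By (10), (11) and (12),
$$x_j^2\le\{\chi x_{j-1}+C(\delta_n+\eta+\epsilon)\}x_j+C\delta_n^2 .$$
Hence $x_j\le\chi x_{j-1}+C(\delta_n+\eta+\epsilon)$. Iterating and using (9),
$$\|\hat h^{(m)}-\bar h_m\|^2\le Cc_m^2(\delta_n^2+\eta^2+\epsilon^2)/\lambda.\tag{13}$$
Combining (13) with (8) and $\|\bar h_m-h^{(m)}\|^2\le B\epsilon^2$ proves Theorem 11. ∎

## Appendix D. Proof of Theorem 10

**Part (a).** Let $X=(J,S)$ be uniform on $[M]\times\{\pm1\}$, and let $Y$ be a fair sign, with $X,Y,Z$ independent. Then $h_0=0$. Let $\mathcal H$ consist of $0$ and the functions $h_\sigma(X)=t\,\sigma_JS$ for $\sigma\in\{\pm1\}^M$, where $t\in(0,1]$ is chosen below. Define
$$U_l=\sum_{i,j}Y_iW_{ij}S_j\mathbf 1\{J_j=l\},\qquad U=\sum_{l=1}^M|U_l| .$$
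Then $\mathbb EU_l^2=D/M$. Condition on the $J_j$, and apply Khintchine's inequality to each of the two independent sign vectors. Since $a_j\le\kappa^2$ and $M\le D$,
$$\mathbb EU_l^4\le9\,\mathbb E\Big(\sum_ja_j\mathbf 1\{J_j=l\}\Big)^2\le9(1+\kappa^2)(D/M)^2 .$$
Hölder's inequality gives $\mathbb E|U_l|\ge c_1\sqrt{D/M}$, where $c_1=1/(3\sqrt{1+\kappa^2})$. Thus $\mathbb EU\ge c_1\sqrt{MD}$, while $\mathbb EU^2\le MD$. By the Paley–Zygmund inequality, $U\ge\frac{c_1}2\sqrt{MD}$ with probability at least $c_1^2/4$.

Each $h_\sigma/t$ has $s(h_\sigma/t)^2=D$. Apply Lemma 12 with $q=CM$ and take a union bound. For some $C_2\ge1$, with probability at least $1-c_1^2/8$,
$$\max_\sigma|Wh_\sigma(\mathbf X)|^2\le C_2t^2D .$$

On both events, take $\sigma_l$ with $\sigma_lU_l=|U_l|$. The loss at $h_\sigma$ minus the loss at $0$ is at most $C_2t^2D-c_1t\sqrt{MD}$. This is negative for $t=\frac{c_1}{2C_2}\sqrt{M/D}$. Then $\hat h\ne0$, so $\|\hat h-h_0\|^2=t^2$.

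**Part (b).** The construction in (a) applies to (C), and also to (S) with the synthetic draws as the columns of $W$. It has $h_B=h_0=0$, and $\xi=0$ in case (C), and it gives the term $M/D$. Since $\lambda\asymp D/n$, it remains to treat the case $\lambda^{\min(\beta,2)}\ge C'M/D$ for a large constant $C'$.

Let $\psi(Z)$ be a fair sign, constant on cells in case (C). Let $X\in\{\pm1\}$ have $\mathbb E[X\mid Z]=t\,\psi(Z)$ with $0<t\le1/2$. The function $x\mapsto x$ is an eigenfunction of $\mathcal T^*\mathcal T$ with eigenvalue $t^2$. Put $h_0(x)=t^\beta x$ and $Y=\mathcal Th_0(Z)$. Assumptions 1 and 2 hold, $\xi=0$ in case (C), and by (2),
$$\|h_B-h_0\|=\frac{(1-t^2)\lambda}{t^2+\lambda}\,t^\beta .$$
Take $t=\sqrt\lambda/2$ if $\beta\le2$, and $t=1/2$ otherwise. Then $\|h_B-h_0\|^2\ge c\lambda^{\min(\beta,2)}$.

For $\mathcal H=\{h_0,h_B\}$, inequality (13) with $\zeta=1/2$ gives $\|\hat h-h_B\|^2\le C/D$ with probability at least $1/2$. When $C'$ is large, this forces $\hat h=h_B$, which proves the claim.

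**Part (c).** Use the law of $(X,Z)$ from (b) with $t=\frac12n^{-1/(2\beta+2)}$. Let $Y\in\{\pm1\}$ be independent of $X$ given $Z$, with conditional mean $\pm t^{\beta+1}\psi(Z)$. The two least-norm solutions are $\pm t^\beta x$, at distance $2t^\beta$. The Kullback–Leibler divergence between the two laws of the sample is at most $4nt^{2\beta+2}\le1$. Le Cam's two-point argument gives the claim. ∎
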